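\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof for Robust Patrol with No Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patroller divides search effort among $n$ locations with detection rates $\lambda_1,\ldots,\lambda_n>0$, and is judged by the expected time to detect an attacker at the worst location.
Mellor, Glazebrook, Lin and Shone proved that, when travel takes no time, a constant allocation proportional to $1/\lambda_i$ is optimal among cyclic policies and has value $\sum_i 1/\lambda_i$.
We prove this theorem with one application of the inequality of arithmetic and geometric means.
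The proof needs no differential equation and no periodicity, so it covers noncyclic policies as well.
For positive travel times, a separate short calculation shows that averaging the search times over any number of traversals of one Hamiltonian cycle makes no location worse, as the same authors conjectured.
It also recovers their result that sweep cycles outperform simple cycles on a line of at least three locations.
\end{abstract}

\section{Introduction}

A patroller who guards several sites has to decide how much attention each site receives, and how that attention is spread over time.
When an attack does damage for as long as it stays hidden, and the adversary picks the target, a natural measure of performance is the expected time to detection at the most vulnerable site.

The allocation of effort under an exponential detection law goes back to \citet{koopman}; for a game version with a fixed budget, see \citet[Section 3.1]{garnaev}.
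\citet{roberts} and \citet{clarkson} study games in which a searcher makes discrete looks in boxes and pays the expected time to find a hider.
A standard strategy there, called the \emph{equalizing strategy} in the review of \citet{lidbetter}, hides in each box with probability proportional to its search time divided by its detection probability.
With discrete looks, this strategy need not be optimal.
\citet{singham} construct a search strategy that is optimal for all deadlines at once.
In patrol problems, \citet{lin2014} and \citet{lin2020} use the principle that, for a given mean exposure of an attack to search, variation in that exposure favors the attacker.

\citet{mellor} introduce the patrol model considered here.
Their main optimality theorem (their Theorem 3.3) solves the case of no travel times, and theirs is the only earlier proof of it that we know.
They first treat one location under a cyclic policy.
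They derive a differential equation for the expected detection time as a function of the arrival time, integrate its logarithmic derivative over a period to find its harmonic mean, and apply a lemma that compares harmonic and arithmetic means.
They then optimize over the long-run shares of effort given to the $n$ locations.

In this paper we replace all of these steps by a single inequality.
We fix the attacker's arrival time and randomize the location, using the continuous analogue of the equalizing strategy.
With these weights, the geometric mean of the $n$ survival probabilities does not depend on how the patroller divides the effort, and the arithmetic mean can only be larger.
The weights are classical, and for a fixed deadline the inequality is an elementary case of the allocation problem above.
What we add is the observation that it proves the patrol theorem directly.
Our contributions are as follows.
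\begin{enumerate}
\item We prove the main theorem of \citet{mellor} in a few lines, for all measurable policies (Theorem~\ref{th:main}). The equality case gives uniqueness among cyclic policies. Their single-location theorem is no longer needed, but it follows by the same method.
\item For positive travel times, we express the expected detection time under a cyclic schedule through a sum of squares. This proves their Conjecture 4.3 on repeated Hamiltonian cycles, in the sense that averaging the search times makes no location worse. It also gives a short proof of their Theorem 5.2 on line networks with $n\ge3$.
\end{enumerate}

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:zero} proves the main theorem.
Sections~\ref{sec:simple} and~\ref{sec:sweep}, which play no part in that proof, treat simple cycles and sweep cycles.
Section~\ref{sec:conclusions} concludes.
No proof below relies on a result from the works just cited.

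\section{A Patrol Model}\label{sec:model}

Each location $i\in[n]=\{1,\ldots,n\}$ has a detection rate $\lambda_i>0$.
A \emph{policy} consists of measurable functions $h_1,\ldots,h_n:[0,\infty)\to[0,1]$ with $\sum_i h_i\le1$, where $h_i(t)$ is the fraction of effort at location $i$ at time $t$.
It is \emph{cyclic} if these functions have a common period.
With no travel times, every policy is available.
With positive travel times, $h_i$ equals $1$ while the patroller searches location $i$ and $0$ otherwise, and no search takes place during the $d_{ij}>0$ time units needed to move from $i$ to $j$.

An attacker at location $i$ is detected at instantaneous rate $\lambda_i h_i$.
For an attacker who arrives at time $t$, the probability of surviving $u$ time units and the expected time to detection are therefore
\begin{equation}\label{eq:survival}
S_i(t,u)=\exp\Big(-\lambda_i\int_t^{t+u}h_i(\tau)\,d\tau\Big)
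\qquad\text{and}\qquad
\Gamma_i(t)=\int_0^\infty S_i(t,u)\,du .
\end{equation}
The patroller seeks to minimize $\max_i v_i$, where
\[
v_i=\limsup_{c\to\infty}\frac1c\int_0^c\Gamma_i(t)\,dt\in[0,\infty].
\]
For a cyclic policy, $v_i$ is the average of $\Gamma_i$ over one period, as in \citet{mellor}.
The upper limit serves only to give every policy a value.

\section{The Case of No Travel Times}\label{sec:zero}

We begin with the main theorem.

\begin{theorem}\label{th:main}
Suppose that there are no travel times, and write
\[
\Lambda=\sum_{j=1}^n\frac1{\lambda_j},\qquad r_i=\frac{1}{\lambda_i\Lambda}.
\]
The constant policy $h_i\equiv r_i$ detects an attacker in expected time $\Lambda$, whatever the place and time of arrival.
It is optimal: every policy, cyclic or not, has $\max_i v_i\ge\Lambda$.
\end{theorem}

\begin{proof}
Under the constant policy, the detection rate at every location is $\lambda_ir_i=1/\Lambda$, so the time to detection is exponential with mean $\Lambda$.

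Now take any policy.
Since $\sum_i r_i=1$, the weighted inequality of arithmetic and geometric means gives, for all $t,u\ge0$,
\begin{equation}\label{eq:key}
\sum_{i} r_iS_i(t,u)\ \ge\ \prod_{i} S_i(t,u)^{r_i}
=\exp\Big(-\frac1\Lambda\int_t^{t+u}\sum_i h_i(\tau)\,d\tau\Big)\ \ge\ e^{-u/\Lambda}.
\end{equation}
Integrating over $u$ yields $\sum_i r_i\Gamma_i(t)\ge\Lambda$ for every $t$.
Averaging over $t$, and using subadditivity of the upper limit, we get $\max_i v_i\ge\sum_i r_iv_i\ge\Lambda$.
\end{proof}

The same weights thus serve both players: an attacker who picks location $i$ with probability $r_i$ secures an expected time of at least $\Lambda$ at any arrival time.
The next two results are complements to the theorem.
The first reads off the equality case of \eqref{eq:key}.

\begin{proposition}\label{prop:unique}
With no travel times, every optimal cyclic policy has $h_i=r_i$ almost everywhere, for each $i\in[n]$.
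\end{proposition}

\begin{proof}
For such a policy, the function $\sum_i r_i\Gamma_i\ge\Lambda$ has average at most $\Lambda$ over a period, so it equals $\Lambda$ at some $t$.
For this $t$, continuity in $u$ forces equality throughout \eqref{eq:key} for all $u$.
Hence every $S_i(t,u)$ equals $e^{-u/\Lambda}$, that is, $\int_t^{t+u}h_i=r_iu$.
It follows that $h_i=r_i$ almost everywhere on $[t,\infty)$, and by periodicity on $[0,\infty)$.
\end{proof}

Randomizing the arrival time in place of the location gives Theorem 3.2 of \citet{mellor}, again without the restriction to cyclic policies.
We drop the subscript $i$ when only one location is in view.

\begin{theorem}\label{th:one}
Let $r\in(0,1]$.
If the effort at a location with detection rate $\lambda$ satisfies $\limsup_{c\to\infty}c^{-1}\int_0^c h\le r$, then $v\ge1/(\lambda r)$.
The constant effort $h\equiv r$ attains this bound.
\end{theorem}

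\begin{proof}
By Jensen's inequality,
\[
\frac1c\int_0^c S(t,u)\,dt\ge e^{-\lambda M_c(u)},
\qquad\text{where}\quad M_c(u)=\frac1c\int_0^c\!\int_0^{u}h(t+\tau)\,d\tau\,dt .
\]
If $h$ has period $c$, exchanging the two integrals shows that $M_c(u)\le ru$, and integration over $u$ gives $v\ge1/(\lambda r)$.
In general, the same exchange shows that $M_c(u)\le(u/c)\int_0^{c+u}h$, so $\limsup_{c\to\infty}M_c(u)\le ru$, and Fatou's lemma gives the same bound.
For $h\equiv r$, the detection time is exponential with rate $\lambda r$.
\end{proof}

\section{A Simple Cycle}\label{sec:simple}

From now on $n\ge2$, all travel times and search times are positive, and the patroller repeats a finite pattern of visits.
The pattern is a \emph{simple cycle} if it visits each location once.
\citet{mellor} show that two traversals of a Hamiltonian cycle can be replaced by a simple cycle without loss (their Theorem 4.2), and conjecture the same for $m$ traversals.

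Consider one location and a pattern of length $c$.
Suppose that the location receives searches of lengths $x_1,\ldots,x_m>0$, and that search $j$ is followed by an absence of length $y_j\ge0$.
Write
\[
s=\sum_j x_j,\qquad Y=\sum_j y_j=c-s,\qquad k_j=\coth(\lambda x_j/2),
\]
and let $z_j$ be the increase in $\Gamma$ from the start to the end of search $j$.
For $m\le2$, the next lemma is equivalent to the formulae of \citet[Section 4]{mellor}.

\begin{lem}\label{lem:squares}
We have $\sum_j z_j=Y$ and
\begin{equation}\label{eq:squares}
v=\frac1\lambda+\frac{Y}{\lambda c}+\frac1{2c}\sum_{j=1}^m k_jz_j^2 .
\end{equation}
If $m=2$, then
\begin{equation}\label{eq:two}
k_1z_1^2+k_2z_2^2=Y^2\coth\frac{\lambda s}2-\frac{4y_1y_2}{k_1+k_2}.
\end{equation}
\end{lem}

\begin{proof}
The function $w=\Gamma-1/\lambda$ has period $c$, and is finite because $s>0$.
Splitting the integral for $\Gamma(t)$ in \eqref{eq:survival} at $u=t'-t$ gives
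\[
w(t)=\begin{cases}
e^{-\lambda(t'-t)}\,w(t'), & \text{if $[t,t']$ lies within a search},\\
t'-t+w(t'), & \text{if $[t,t']$ lies within an absence}.
\end{cases}
\]
Let $a_j$ and $b_j=a_je^{\lambda x_j}$ be the values of $w$ at the start and end of search $j$, with $a_{m+1}=a_1$.
Then
\[
b_j-a_j=z_j,\qquad b_j+a_j=k_jz_j,\qquad b_j-a_{j+1}=y_j ,
\]
and in particular $\sum_jz_j=Y$.
The integral of $w$ is $z_j/\lambda$ over search $j$, and $(b_j^2-a_{j+1}^2)/2$ over the absence that follows.
Since $\sum_j(b_j^2-a_{j+1}^2)=\sum_j(b_j^2-a_j^2)=\sum_jk_jz_j^2$, adding these integrals proves \eqref{eq:squares}.

If $m=2$, the same relations give $k_1z_1-k_2z_2=y_1-y_2$, so
\[
(k_1+k_2)(k_1z_1^2+k_2z_2^2)=k_1k_2(z_1+z_2)^2+(k_1z_1-k_2z_2)^2=(k_1k_2+1)Y^2-4y_1y_2 .
\]
The addition formula $\coth(\lambda s/2)=(k_1k_2+1)/(k_1+k_2)$ now gives \eqref{eq:two}.
\end{proof}

\begin{theorem}\label{th:simple}
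Suppose that a pattern traverses one Hamiltonian cycle $m$ times, with positive search times.
Form a simple cycle by replacing the $m$ search times at each location with their mean.
Then no $v_i$ increases, and $v_i$ strictly decreases at each location whose search times were not all equal.
\end{theorem}

\begin{proof}
Fix a location.
The replacement preserves $c$, $s$ and $Y>0$, so only the sum in \eqref{eq:squares} can change.
By the Cauchy--Schwarz inequality and the strict concavity of $\tanh$ on $(0,\infty)$,
\[
\sum_jk_jz_j^2\ \ge\ \frac{Y^2}{\sum_j\tanh(\lambda x_j/2)}\ \ge\ \frac{Y^2}{m\tanh(\lambda s/(2m))},
\]
and the second inequality is strict unless the $x_j$ are equal.
After the replacement the policy has period $c/m$, so $x_j=s/m$ and $z_j=Y/m$ for all $j$, and the lower bound is attained.
\end{proof}

Theorem~\ref{th:simple} is Conjecture 4.3 of \citet{mellor}, with improvement understood in the weak sense that their proof gives for $m=2$.
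Averaging need not strictly reduce $\max_i v_i$.
For example, take $n=3$ and two traversals with search times $(\varepsilon,1,2)$ and $(\varepsilon,2,1)$.
Averaging leaves $h_1$ unchanged, and location 1 is the worst location when $\varepsilon$ is small.

\section{A Sweep Cycle}\label{sec:sweep}

The locations form a \emph{line network} if the travel time from $i$ to $j$ is the sum of the travel times of the steps between consecutively numbered locations leading from $i$ to $j$.
A \emph{sweep cycle} searches the locations in the order $1,2,\ldots,n,n,\ldots,2,1$.
Each location thus has two searches and two absences per cycle.
Both absences are positive at an interior location, while one of them is zero at locations $1$ and $n$.

By Lemma~\ref{lem:squares}, a location with total search time $s$ and total absence $Y$ has value
\[
F(Y)=\frac1\lambda+\frac{Y}{s+Y}\Big(\frac1\lambda+\frac Y2\coth\frac{\lambda s}2\Big)
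\]
under a simple cycle, and value
\begin{equation}\label{eq:sweep}
F(Y)-\frac{2y_1y_2}{(s+Y)(k_1+k_2)}
\end{equation}
under a sweep cycle.
For fixed $s$, the function $F$ is strictly increasing.

\begin{theorem}\label{th:sweep}
Consider a line network with $n\ge3$ and positive travel times.
For every simple cycle there is a sweep cycle with strictly smaller $v_i$ at every location.
In particular, the best simple cycle is strictly outperformed by a sweep cycle.
\end{theorem}

\begin{proof}
Split each search of the simple cycle into two halves, and carry them out as a sweep cycle.
A closed route through all locations crosses each link of the line at least once in each direction, and the sweep does so exactly once.
Hence, at every location, $s$ is unchanged and $Y$ does not increase.
By \eqref{eq:sweep}, no location is worse off, and each interior location is strictly better off.

Now shorten the searches at location 2 slightly.
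The interior locations remain strictly better off, by continuity of \eqref{eq:sweep}.
At locations $1$ and $n$, the value is $F(Y)$ with the same $s$ and a smaller $Y$, so it strictly decreases.
\end{proof}

The condition $n\ge3$, which the proof in \citet{mellor} also assumes, is necessary because the two types of cycle coincide when $n=2$.

\section{Conclusions}\label{sec:conclusions}

With no travel times, the optimality of constant effort follows from one inequality between two means of the survival probabilities.
That inequality holds at each arrival time separately, which is why periodicity is not needed.
With positive travel times, one sum-of-squares formula handles both repeated Hamiltonian cycles and sweeps of a line.
These last results compare particular families of patterns, and they do not identify an optimal patrol for general travel times.

\end{document}
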